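# Stable-Set bounds with fixed cardinality beyond the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pucher and Rendl bound the stability number by prescribing the cardinality of a vertex set and minimizing a semidefinite relaxation of the number of edges it spans. They prove that the resulting bound equals Schrijver's number. We give a sharp quantitative form of this theorem and of its counterpart for Coloring. We then condition their relaxation on one or two vertices. With one vertex, prescribing the cardinality gains at most a factor of two over maximizing it. With two vertices the gain is unbounded. For every fixed level of the Lasserre hierarchy we construct graphs on which this one relaxation is exact, while the Lasserre bound is too large by a factor polynomial in the number of vertices.

## 1 Introduction

Consider a simple graph $G=(V,E)$ with $n$ vertices, adjacency matrix $A$ and stability number $\alpha(G)$. Pucher and Rendl [13] study the programs

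$$
P(t)\qquad \min \tfrac12\langle A,Y\rangle:\quad tY-J\succeq0,\ \ \operatorname{diag}(Y)=e,\ \ Y\ge0,
$$

$$
Q(t)\qquad \min \tfrac12\langle A,X\rangle:\quad X\succeq0,\ \ X\ge0,\ \ \operatorname{trace}(X)=t,\ \ Xe=t\operatorname{diag}(X),
$$

with optimal values $C(t)$ and $S(t)$. Their main results [13, Theorems 6 and 17] are

$$
C(t)>0\iff t<\vartheta^-(G),\qquad S(t)>0\iff t>\vartheta^+(G). \tag{1}
$$

Here $\vartheta^-$ is Szegedy's lower bound on the chromatic number [16], and $\vartheta^+$ is Schrijver's upper bound on $\alpha(G)$ [15]. So in the basic relaxation, prescribing the cardinality and maximizing it give the same bound. We ask what happens in stronger relaxations.

Let $s\ge0$, and let $y=(y_T)$ be indexed by the sets $T\subseteq V$ with $|T|\le s+2$. For $|U|\le s$ put

$$
X^U=(y_{U\cup\{i,j\}})_{i,j\in V},\qquad x^U=\operatorname{diag}(X^U),\qquad 
Y^U=\begin{pmatrix}X^U&x^U\\ (x^U)^T&y_U\end{pmatrix}.
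$$

These matrices are the building blocks of the hierarchy of Gvozdenović, Laurent and Vallentin [6]. Let $\mathcal K_s$ be the cone of all $y\ge0$ with $Y^U\succeq0$ for $|U|\le s$. Maximizing the cardinality gives the bound

$$
\vartheta_s(G)=\max \sum_i y_i:\quad y\in\mathcal K_s,\ \ y_\emptyset=1,\ \ y_{ij}=0\ \ \forall [i,j]\in E .
$$

Prescribing it gives the program

$$
Q_s(t)\qquad \min\sum_{[i,j]\in E}y_{ij}:\quad y\in\mathcal K_s,\ \ y_\emptyset=1,\ \ \sum_{i\in V}y_{U\cup\{i\}}=t\,y_U\ \ \forall\, |U|\le\max\{s,1\}.
$$

Its optimal value is $S_s(t)$, taken to be $+\infty$ if there is no feasible point. Let $\tau_s(G)$ be the largest $t$ with $S_s(t)=0$, which exists by compactness. Clearly $\tau_s\le\vartheta_s$. The program $Q_0(t)$ is $Q(t)$ by [13, Lemma 11], so every graph satisfies

$$
\alpha(G)\le\tau_2(G)\le\tau_1(G)\le\tau_0(G)=\vartheta_0(G)=\vartheta^+(G).
$$

Our benchmark is the Lasserre hierarchy [9, 10], with nonnegativity added:

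$$
\operatorname{las}_r(G)=\max\sum_i y_i:\quad (y_{T\cup T'})_{|T|,|T'|\le r}\succeq0,\ \ y\ge0,\ \ y_\emptyset=1,\ \ y_T=0 \text{ if } T \text{ is not stable}.
$$

It refines the Lovász–Schrijver, block-diagonal and de Klerk–Pasechnik hierarchies [10, 6, 5]. Passing to principal submatrices also gives $\operatorname{las}_{s+1}\le\vartheta_s$.

Our main result, Theorem 12, shows that $Q_2(t)$ can outperform every fixed level. For each $r$ there are $c>0$ and arbitrarily large graphs with

$$
\tau_2(G)=\alpha(G)\qquad\text{and}\qquad \operatorname{las}_r(G)\ge n^{c}\,\alpha(G).
$$

The program $Q_2(t)$ does not depend on $r$. It has $O(n^2)$ semidefinite blocks of order $n+1$. Conditioning on two vertices is necessary: we prove that $\tau_1\ge\operatorname{las}_2/2$ on all graphs, and that the clique strengthening of $Q(t)$ in [13] never gives a bound below $\operatorname{las}_2/4$.

The clique strengthening is developed further in [12], within the maximization form. The distinction between the two forms is familiar in proof complexity. Meka, Potechin and Wigderson [11] remark that refutations are typically stronger than the optimization hierarchy. Pang [17] needed a new construction to extend the planted clique lower bound of Barak et al. [1] to a prescribed cardinality. We know of no earlier unbounded separation of the two forms for Stable-Set. Braun, Pokutta and Roy [4] show that small linear programs can outperform the Lasserre hierarchy, but in a model where the program is tailored to the graph and need not be efficiently constructible.

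Throughout, $e$ is the all-ones vector, $J=ee^T$, and $e_i$ is a unit vector. We abbreviate $y_{\{i\}}$ and $y_{\{i,j\}}$ to $y_i$ and $y_{ij}$. Sums over $i\ne j$ run over ordered pairs, and logarithms are binary.

## 2 Sharp estimates for $P(t)$ and $Q(t)$

We begin by replacing the positivity statements in (1) with explicit estimates. We use the formulations

$$
\vartheta^+=\max\langle J,Z\rangle:\quad Z\succeq0,\ \operatorname{trace}(Z)=1,\ Z\ge0,\ Z_{ij}=0\ \ \forall[i,j]\in E,
$$

$$
\vartheta^-=\max\langle J,Z\rangle:\quad Z\succeq0,\ \operatorname{trace}(Z)=1,\ Z_{ij}\le0\ \ \forall[i,j]\notin E,\ i\ne j .
$$

The second is the dual of the program used in [13]. The estimate for $S(t)$ below is a consequence of the description of $\vartheta^+$ by de Klerk and Pasechnik [7]. We include its short proof.

**Theorem 1.** *For $1\le t\le n$,*

$$
C(t)\ge\frac{\vartheta^-(\vartheta^--t)}{2t},\qquad S(t)\ge\frac{t(t-\vartheta^+)}{2\vartheta^+}.
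$$

*Both estimates hold with equality for complete graphs.*

*Proof.* Let $Z$ be optimal for $\vartheta^-$. Scaling its rows and columns by a vector $v>0$ preserves the sign conditions. Hence $v^TZv-\vartheta^-\sum_iZ_{ii}v_i^2\le0$, with equality at $v=e$. The gradient vanishes there, so $(Ze)_i=\vartheta^-Z_{ii}$. Now $(Ze)_i^2\le Z_{ii}\,e^TZe$ gives $Z_{ii}\le1/\vartheta^-$, and therefore all entries of $Z$ are at most $1/\vartheta^-$. If $Y$ is feasible for $P(t)$, then

$$
\vartheta^-/t\le\langle Z,Y\rangle\le1+\langle A,Y\rangle/\vartheta^- .
$$

This is the first estimate.

If $X$ is feasible for $Q(t)$, set $X'=X+\sum_{[i,j]\in E}X_{ij}(e_i-e_j)(e_i-e_j)^T$. This matrix is positive semidefinite, nonnegative and zero on the edges. Hence

$$
t^2=\langle J,X'\rangle\le\vartheta^+\operatorname{trace}(X')=\vartheta^+\big(t+\langle A,X\rangle\big).
$$

This is the second estimate.

For $K_n$ we have $\vartheta^+=1$ and $\vartheta^-=n$. Every feasible $X$ has value $t(t-1)/2$. The matrix $Y$ with off-diagonal entries $\frac{n-t}{t(n-1)}$ is feasible and has value $n(n-t)/(2t)$. ∎

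## 3 Strengthening of $Q(t)$ with single vertices

The following inequalities will be used for both $s=1$ and $s=2$.

**Lemma 2.** *Let $y\in\mathcal K_s$ and $|U|\le s$. Then $y_{U\cup\{i,j\}}\le y_U$ for all $i,j\in V$. For every $D\subseteq V$,*

$$
\sum_{i\in D}y_{U\cup\{i\}}\le y_U+\sum_{i\ne j\in D}y_{U\cup\{i,j\}} .
$$

*Proof.* The principal minors of order two of $Y^U$ give $y_{U\cup\{i\}}\le y_U$ and $y_{U\cup\{i,j\}}^2\le y_{U\cup\{i\}}y_{U\cup\{j\}}$. For the second claim, evaluate the quadratic form of $Y^U$ at the incidence vector of $D$, extended by the entry $-1$. ∎

For $s=1$, the identity $\tau_0=\vartheta_0$ carries over up to a factor of two.

**Theorem 3.** *We have $S_1(t)=0$ for $1\le t\le(\vartheta_1(G)+1)/2$, and $S_1(t)>0$ for $t>\vartheta_1(G)$. In particular, $\tau_1(G)\ge\operatorname{las}_2(G)/2$.*

*Proof.* The second claim and the case $t=1$ follow from the definitions. Let $1<t\le(\vartheta_1+1)/2$, and let $y$ be optimal for $\vartheta_1$. Since $e^TX^\emptyset e\ge\vartheta_1^2$, the set $W=\{i:y_i>0\}$ satisfies

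$$
\sum_{i\ne j\in W}y_{ij}\ge(\vartheta_1-1)\sum_{i\in W}y_i . \tag{2}
$$

Replace $W$ by a minimal nonempty subset satisfying (2). Then $|W|\ge2$, and (2) fails for each set $W\setminus\{i\}$. Subtracting the two inequalities gives

$$
d_i:=\sum_{j\in W\setminus\{i\}}y_{ij}\ge\tfrac12(\vartheta_1-1)y_i\ge(t-1)y_i\qquad(i\in W).
$$

Put $y'_T=0$ for $T\not\subseteq W$, and $y'_T=y_T$ for $T\subseteq W$ with $|T|\in\{2,3\}$. Further, put $y'_i=d_i/(t-1)$ for $i\in W$, and $y'_\emptyset=\frac1t\sum_iy'_i>0$. Then $y'$ satisfies the cardinality equations and vanishes on the edges.

The matrix $X^\emptyset(y')$ is a principal submatrix of $X^\emptyset(y)$, padded with zeros, plus a nonnegative diagonal matrix. So it is positive semidefinite. The cardinality equations give $Y^\emptyset(y')=R^TX^\emptyset(y')R\succeq0$, where $R=(I_n,\ e/t)$.

For $i\in W$, the matrix $Y^{\{i\}}(y')$ is a padded principal submatrix of $Y^{\{i\}}(y)$ plus $(y_i'-y_i)(e_i+e_{n+1})(e_i+e_{n+1})^T$. For $i\notin W$ it is zero. Thus $y'/y'_\emptyset$ is feasible for $Q_1(t)$ with value $0$. ∎

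**Remark 4.** In [13], the program $Q(t)$ is strengthened by

$$
\sum_{i\in C_1}X_{ij}\le x_j,\qquad \sum_{i\in C_1\cup C_2}x_i\le1+\sum_{i\in C_1,\,j\in C_2}X_{ij},
$$

where $x=\operatorname{diag}(X)$, the sets $C_1,C_2$ are disjoint cliques, and $j\notin C_1$ in the first family. Let $1<t\le(\vartheta_1+1)/4$, and take $X=X^\emptyset$ from a solution of $Q_1(2t)$ with value $0$. By Lemma 2, it satisfies the first family, and $x$ has sum at most $1$ on each clique.

By [13, Lemma 14], some matrix $aX+b\operatorname{Diag}(x)$ with $a,b\ge0$ and $a+b=\frac12$ is feasible for $Q(t)$. This matrix has value $0$ and satisfies the first family. It also satisfies the second, whose left side is now at most $1$. So the strengthened bound of [13] is at least $\operatorname{las}_2(G)/4$.

## 4 Strengthening of $Q(t)$ with pairs of vertices

A pair of vertices can be discarded if it lies in no stable set of the prescribed size, and discarding it may allow further pairs to be discarded. Reduction rules of this kind are well known for clique problems, see for instance [8]. We construct graphs on which $Q_2(t)$ discards all pairs in $L$ rounds.

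Fix integers $r,L\ge1$ and $m\ge4r$, and put

$$
d=4r,\qquad k=dm .
$$

Choose a prime $q$ with $m^L\le q\le2m^L$, let $\mathbb F=\mathbb F_q$, and write $\gamma(\ell)=(1,\ell,\dots,\ell^{d-1})\in\mathbb F^d$. Up to $d$ vectors $\gamma(\ell)$ with distinct $\ell\in\mathbb F$ are linearly independent.

We define graphs $G_0,\dots,G_L$, together with maps $\kappa:V(G_h)\to\{0,\dots,m^h-1\}$ that are injective on every stable set. The graph $G_0$ is a single vertex with $\kappa=0$. Given $G_{h-1}$, put

$$
z_{ui}=\big(\gamma(\kappa(u)),\ \gamma(m\kappa(u)+i)\big)\in\mathbb F^{2d}\qquad(u\in V(G_{h-1}),\ 0\le i<m).
$$

The vertices of $G_h$ are the triples $a=(u,i,M)$, where $M$ is a symmetric matrix of order $2d$ over $\mathbb F$. We call $\pi(a)=u$ the parent of $a$, and set $\kappa(a)=m\kappa(u)+i$. For $a=(u,i,M)$ and $b=(v,j,N)$ let

$$
w(a,b)=Mz_{vj}-Nz_{ui}.
$$

Distinct vertices $a,b$ are **nonadjacent** exactly in the following two cases.

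* **(N1)** The parents $u,v$ are distinct and nonadjacent, and $w(a,b)=0$.
* **(N2)** We have $u=v$, $i\ne j$ and $w(a,b)\in(\mathbb F^d\setminus\{0\})\times\{0\}$.

In both cases $\kappa(a)\ne\kappa(b)$, as required.

The condition $w(a,b)=0$ is the agreement condition from key distribution with symmetric polynomials [2, 3]. Two labels that disagree can both agree with a third only in special positions. This principle is borrowed from the plane test of Raz and Safra [14].

Finally, let $G$ consist of $G_L$ and a stable set of $k$ new vertices, each joined to all vertices of $G_L$. Then $\alpha(G)\ge k$. Since $d(2d+1)\le36r^2$ and $q\le m^{2L}$, the order of $G$ satisfies

$$
m^L\le n=\big(mq^{d(2d+1)}\big)^L+k\le m^{74r^2L^2}. \tag{3}
$$

Every $a\in V(G_L)$ has ancestors $a_h\in V(G_h)$, where $a_L=a$ and $a_{h-1}=\pi(a_h)$. If $a,b$ are nonadjacent, then $a_h,b_h$ are equal or nonadjacent for all $h$. The *depth* of two distinct nonadjacent vertices of $G_L$ is the least $h$ with $a_h\ne b_h$. Pairs of new vertices are given depth $L$.

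**Lemma 5.** *Let $a,b$ be a nonadjacent pair of depth $h$ in $G$. The vertices adjacent to neither $a$ nor $b$, including $a$ and $b$, can be partitioned into at most $k$ classes such that every nonadjacent pair within a class has depth greater than $h$.*

*Proof.* If $a,b$ are new vertices, take $k$ singletons.

Otherwise write $a_h=(u,i,M)$ and $b_h=(u,j,N)$. This pair is of type (N2), so $w(a_h,b_h)=(w_0,0)$ with $w_0\ne0$. Let $c$ be adjacent to neither $a$ nor $b$. Then $c\in V(G_L)$, and we write $c_h=(v,\ell,R)$.

Suppose $v\ne u$. Then $c_h$ forms a pair of type (N1) with each of $a_h$ and $b_h$. Thus $Mz_{v\ell}=Rz_{ui}$ and $Nz_{v\ell}=Rz_{uj}$. Since the matrices are symmetric,

$$
\gamma(\kappa(v))^Tw_0=z_{v\ell}^T(Mz_{uj}-Nz_{ui})=z_{uj}^TRz_{ui}-z_{ui}^TRz_{uj}=0 .
$$

So $\kappa(v)$ is a root of a fixed nonzero polynomial of degree less than $d$.

Including the case $v=u$, there are at most $d$ possible values of $\kappa(v)$, and hence at most $dm$ values of $\kappa(c_h)$. Partition the vertices $c$ according to this value. If $c,c'$ are nonadjacent and $\kappa(c_h)=\kappa(c_h')$, then $c_h=c_h'$, because $\kappa$ is injective on stable sets. Their depth therefore exceeds $h$. ∎

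**Theorem 6.** *The graph $G$ satisfies $\tau_2(G)=\alpha(G)=k$. Moreover, $S_2(t)\ge n^{-2L-2}$ for all $t\ge k+1$.*

*Proof.* Let $t>k$, and let $y$ be feasible for $Q_2(t)$. For $0\le h\le L$, let $\eta_h$ be the maximum of $y_{ab}$ over all edges and all nonadjacent pairs of depth greater than $h$.

Consider a nonadjacent pair $U=\{a,b\}$ of depth $h$. By Lemma 2, a neighbor $c$ of $a$ or $b$ has $y_{U\cup\{c\}}\le\eta_h$. The same lemma shows that each class $D$ from Lemma 5 satisfies

$$
\sum_{c\in D}y_{U\cup\{c\}}\le y_U+\sum_{c\ne c'\in D}y_{cc'}\le y_U+|D|(|D|-1)\eta_h .
$$

Adding these inequalities and using the cardinality equation for $U$, we obtain

$$
t\,y_U\le k\,y_U+n^2\eta_h .
$$

Hence $\eta_{h-1}\le\rho\,\eta_h$, where $\rho=\max\{1,n^2/(t-k)\}$.

On the other hand, $\sum_{a\ne b}y_{ab}=t(t-1)\ge1$, so $\eta_0\ge n^{-2}$. The objective value is therefore at least $\eta_L\ge n^{-2}\rho^{-L}>0$. This proves $\tau_2(G)\le k\le\alpha(G)$. For $t\ge k+1$ we have $\rho\le n^2$, which gives the last claim. ∎

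## 5 Comparison with the Lasserre hierarchy

We now show that $\operatorname{las}_r(G_L)$ is large. We start from a vector on $G_0$ that violates semidefiniteness. Each passage from $G_{h-1}$ to $G_h$ will multiply the violation by $O_r(1/m)$. Once the violation is small, the vector can be scaled up and repaired.

For a graph $H$, let $\mathcal S(H)$ be the family of its stable sets of size at most $r$, including $\emptyset$. A *weighting* of $H$ is a vector $y\ge0$, indexed by the vertex sets of size at most $2r$, that vanishes on nonstable sets.

For $U\in\mathcal S(H)$ we consider real vectors $p=(p_B)$, indexed by the sets $B$ with $B\cap U=\emptyset$ and $U\cup B\in\mathcal S(H)$. Sums involving $p$ always run over such sets. Put

$$
\Phi^y_U(p)=\sum_{B\cap B'=\emptyset}y_{U\cup B\cup B'}\,p_Bp_{B'} .
$$

A vector $\delta\ge0$ indexed by $\mathcal S(H)$ is a *correction* for $y$ if

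$$
\Phi_U^y(p)+\sum_B\delta_{U\cup B}\,p_B^2\ge0\qquad\text{for all }U\text{ and }p. \tag{4}
$$

We write $|\delta|$ for the sum of its entries.

**Lemma 7.** *If $y$ is a weighting of $H$ with correction $\delta$, then for every $\lambda\ge1$,*

$$
\operatorname{las}_r(H)\ge\frac{\lambda\sum_uy_u}{y_\emptyset+8^r\lambda^{2r}|\delta|},
$$

*provided the denominator is positive.*

*Proof.* Define the weighting

$$
\bar y_T=\lambda^{|T|}y_T+4^r\lambda^{2r}\sum_{W\in\mathcal S(H)}\delta_W\,\big|\{R:T\subseteq R\subseteq W\}\big| .
$$

We claim that $(\bar y_{T\cup T'})_{|T|,|T'|\le r}\succeq0$. Rows of nonstable sets vanish, so take a vector $f$ indexed by $\mathcal S(H)$. Group the pairs $T,T'$ by their intersection $U$. By (4),

$$
\sum_{T,T'}\lambda^{|T\cup T'|}y_{T\cup T'}f_Tf_{T'}
=\sum_U\lambda^{|U|}\,\Phi^y_U\big((\lambda^{|B|}f_{U\cup B})_B\big)
\ge-2^r\lambda^{2r}\sum_W\delta_Wf_W^2 .
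$$

Put $f(R)=\sum_{T\subseteq R}f_T$. The second summand of $\bar y$ contributes

$$
4^r\lambda^{2r}\sum_W\delta_W\sum_{R\subseteq W}f(R)^2 .
$$

Möbius inversion gives $f_W=\sum_{R\subseteq W}(-1)^{|W\setminus R|}f(R)$, so $f_W^2\le2^r\sum_{R\subseteq W}f(R)^2$. This proves the claim. Finally, $\bar y_\emptyset\le y_\emptyset+8^r\lambda^{2r}|\delta|$ and $\bar y_u\ge\lambda y_u$, and we divide $\bar y$ by $\bar y_\emptyset$. ∎

For the next three lemmas fix $H=G_{h-1}$ and $H'=G_h$. Vertex sets of $H'$ carry a hat. We call $\hat T$ *simple* if $\pi$ is injective on it.

Let $F$ be a uniformly random symmetric trilinear form on $\mathbb F^{2d}$, and let $F(z)$ be the symmetric matrix of $F(z,\cdot,\cdot)$. Note that $F(z)z'=F(z')z$. Define

$$
I(F)=\{(u,i,F(z_{ui})):u\in V(H),\ 0\le i<m\}.
$$

Put $\nu(\hat T)=m^{-|\hat T|}\Pr[\hat T\subseteq I(F)]$ if $\hat T$ is simple, and $\nu(\hat T)=0$ otherwise. For every $T\subseteq V(H)$ we then have

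$$
\sum_{\pi(\hat T)=T}\nu(\hat T)=1. \tag{5}
$$

The set $I(F)$ contains no pair of type (N2), so we also need a shifted version. Let $W\in\mathcal S(H)$. The vectors $\gamma(\kappa(u))$, $u\in W$, are linearly independent. We can therefore fix vectors $\varphi_u\in\mathbb F^d\times\{0\}$, depending on $W$, such that for $u,v\in W$ and all $j$ the product $\varphi_u^Tz_{vj}$ is $1$ if $u=v$ and $0$ otherwise. Define

$$
I_W(F)=\{(u,i,F(z_{ui})+i\,\varphi_u\varphi_u^T):u\in W,\ 0\le i<m\}.
$$

**Lemma 8.** *Let $W\in\mathcal S(H)$.*

1. *A simple set $\hat T\subseteq I(F)$ is stable whenever $\pi(\hat T)$ is stable.*
2. *The set $I_W(F)$ is stable.*
3. *If $\hat T$ is simple and $\pi(\hat T)\subseteq W$, then $\Pr[\hat T\subseteq I_W(F)]=\Pr[\hat T\subseteq I(F)]$.*

*Proof.* Any two vertices of $I(F)$ have $w=0$, which gives the first claim.

Take the vertices of $I_W(F)$ with indices $(u,i)\ne(v,j)$. If $u\neq v$, then $w=0$. If $u=v$, then $w=(i-j)\varphi_u\ne0$. So (N1) or (N2) holds.

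For the third claim, let $(u,i_u)$ be the indices of the vertices of $\hat T$, and put $F_0=\sum_{u\in\pi(\hat T)}i_u\varphi_u^{\otimes3}$. Then $F_0(z_{ui_u})=i_u\varphi_u\varphi_u^T$. Hence $\hat T\subseteq I_W(F)$ if and only if $\hat T\subseteq I(F+F_0)$, and $F+F_0$ is again uniform. ∎

We next compare second moments under the two random sets. Let $\hat U\in\mathcal S(H')$ with $\nu(\hat U)>0$, let $U=\pi(\hat U)$, and let $p=(p_{\hat B})$ be a vector for $\hat U$. For $B\subseteq V(H)\setminus U$ and $I\subseteq V(H')$ put

$$
g_B(I)=m^{-|B|}\sum_{\substack{\hat B\subseteq I\text{ simple}\\ \pi(\hat B)=B}}p_{\hat B}.
$$

**Lemma 9.** *If $W=U\cup B\in\mathcal S(H)$, then*

$$
\mathbb E\big[g_B(I(F))^2\,\big|\,\hat U\subseteq I(F)\big]\le
\mathbb E\big[g_B(I_W(F))^2\,\big|\,\hat U\subseteq I_W(F)\big]
+\frac{3r}{m}\sum_{\pi(\hat B)=B}\frac{\nu(\hat U\cup\hat B)}{\nu(\hat U)}\,p_{\hat B}^2 .
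$$

*Proof.* By Lemma 8(3), the variables $g_B(I(F))$ and $g_B(I_W(F))$ have the same mean under their respective conditions. It thus suffices to bound the conditional variance of $g_B(I(F))$ by the last term. This variance is zero for $B=\emptyset$, so let $B\ne\emptyset$.

For a set $Z$ of vectors, let $\mathcal N(Z)$ be the space of symmetric trilinear forms $F'$ with $F'(z)=0$ for all $z\in Z$. Let $Z_0$ consist of the vectors $z_{ui}$ belonging to the vertices of $\hat U$. Given $\hat U\subseteq I(F)$, we can write $F=F_1+F'$, with $F_1$ fixed and $F'$ uniform in $\mathcal N(Z_0)$.

For $\iota\in\{0,\dots,m-1\}^B$ put $Z_\iota=\{z_{u\iota_u}:u\in B\}$, and define

$$
f_\iota(F')=p_{\hat B},\qquad\text{where }\hat B=\{(u,\iota_u,F(z_{u\iota_u})):u\in B\}.
$$

Then $g_B(I(F))$ is the average of the functions $f_\iota$. Each $f_\iota$ is invariant under translation by $\mathcal N(Z_0\cup Z_\iota)$. Its Fourier expansion on the additive group $\mathcal N(Z_0)$ therefore contains only characters that are trivial on this subspace.

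Call two tuples *disjoint* if they differ in every coordinate. We claim that any four pairwise disjoint tuples $\iota^1,\dots,\iota^4$ satisfy

$$
\mathcal N(Z_0)=\sum_{j=1}^4\mathcal N(Z_0\cup Z_{\iota^j}). \tag{6}
$$

At most $|U|+4|B|\le d$ vectors $z_{ui}$ occur here, and their numbers $m\kappa(u)+i$ are distinct. So they are linearly independent and extend to a basis of $\mathbb F^{2d}$. A symmetric trilinear form is specified freely by its values on multisets of three basis vectors. For a subset $Z$ of the basis, it lies in $\mathcal N(Z)$ exactly when it is supported on multisets that avoid $Z$. A multiset of three vectors avoids at least one of the four disjoint sets $Z_{\iota^j}$. This proves (6).

Let $\chi$ be a nontrivial character of $\mathcal N(Z_0)$, and consider the tuples $\iota$ with $\widehat{f_\iota}(\chi)\ne0$. By (6), a maximal pairwise disjoint family of these tuples has at most three members. Each of the tuples agrees with a member of this family in some coordinate. They therefore make up at most a fraction $3|B|/m\le3r/m$ of all tuples. The Cauchy–Schwarz inequality gives

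$$
\Big|m^{-|B|}\sum_\iota\widehat{f_\iota}(\chi)\Big|^2\le\frac{3r}{m}\,m^{-|B|}\sum_\iota\big|\widehat{f_\iota}(\chi)\big|^2 .
$$

Sum over all nontrivial $\chi$. By Parseval's identity, the variance is at most $\frac{3r}{m}m^{-|B|}\sum_\iota\mathbb E[f_\iota^2]$, which is the last term in the statement. ∎

We can now carry out one step of the iteration.

**Lemma 10.** *There is a number $\Gamma$, depending only on $r$, with $8^r\le\Gamma\le2^{O(r^2)}$ and the following property. If $y$ is a weighting of $H$ with correction $\delta$, then $H'$ has a weighting $y'$ with a correction $\delta'$ such that*

$$
\sum_ay'_a\ge\sum_uy_u,\qquad y'_\emptyset\le y_\emptyset+\Gamma|\delta|,\qquad|\delta'|\le\frac{\Gamma}{m}|\delta| .
$$

*Proof.* Set

$$
\Lambda=\exp(r(r+1)),\qquad \Gamma_1=r(r+1)^r\Lambda,\qquad\Gamma_2=(r+1)^r\big((r+1)(r+2)2^r\big)^{2r}.
$$

For $W\in\mathcal S(H)$ let $\Xi_W=\{1,\dots,r+1\}^W$. The coefficients of the $j$-th Lagrange polynomial for the nodes $1,\dots,r+1$ have absolute value at most

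$$
\frac{(r+2)!}{(j-1)!\,(r+1-j)!}\le(r+1)(r+2)2^r .
$$

Let $\psi$ be a real polynomial of degree at most $r$ in the variables $\xi_u$, $u\in W$. Interpolation in each variable and the Cauchy–Schwarz inequality show that every coefficient $\beta$ of $\psi$ satisfies

$$
\beta^2\le\Gamma_2\sum_{\xi\in\Xi_W}\psi(\xi)^2. \tag{7}
$$

*Definition of $y'$ and $\delta'$.* For $\pi(\hat T)\subseteq W$ put

$$
\omega_\xi(\hat T)=\prod_{a\in\hat T}\frac{\xi_{\pi(a)}}{m},\qquad
\mu^W_{\hat T}=\sum_{\xi\in\Xi_W}\omega_\xi(\hat T)\Pr[\hat T\subseteq I_W(F)],
$$

and let $\mu^W_{\hat T}=0$ for all other sets. For every $F$ and $\xi\in\Xi_W$,

$$
\sum_{\hat T\subseteq I_W(F)}\omega_\xi(\hat T)=\prod_{u\in W}(1+\xi_u/m)^m\le\Lambda. \tag{8}
$$

In particular, the entries of $\mu^W$ sum to at most $\Gamma_1$. Define

$$
y'_{\hat T}=y_{\pi(\hat T)}\,\nu(\hat T)+\Gamma_2\sum_W\delta_W\,\mu^W_{\hat T},\qquad
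\delta'_{\hat T}=\frac{3r}{m}\,\delta_{\pi(\hat T)}\,\nu(\hat T)+\frac{\Gamma_1\Gamma_2}{m}\sum_W\delta_W\,\mu^W_{\hat T}.
$$

By Lemma 8, $y'$ is a weighting. By (5), the three stated estimates hold with $\Gamma=\max\{8^r,\ 3r+\Gamma_1^2\Gamma_2\}$. It remains to verify (4). Fix $\hat U\in\mathcal S(H')$ and a vector $p$ for $\hat U$.

*The contribution of $\mu^W$.* For each $F$ with $\hat U\subseteq I_W(F)$, consider the polynomial

$$
\psi_{W,F}(\xi)=\sum_{\hat B\subseteq I_W(F)\setminus\hat U}\omega_\xi(\hat B)\,p_{\hat B}.
$$

It has degree at most $r$. Its square runs over all pairs $\hat B,\hat B'$, whereas $\Phi$ uses only the disjoint pairs. Fix $\xi\in\Xi_W$ and $\hat B$. By (8), the sets $\hat B'\subseteq I_W(F)$ that meet $\hat B$ have total $\omega_\xi$-weight at most $r(r+1)\Lambda/m\le\Gamma_1/m$. Since $2p_{\hat B}p_{\hat B'}\le p_{\hat B}^2+p_{\hat B'}^2$, the intersecting pairs contribute at most

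$$
\frac{\Gamma_1}{m}\sum_{\hat B\subseteq I_W(F)\setminus\hat U}\omega_\xi(\hat B)\,p_{\hat B}^2
$$

to $\psi_{W,F}(\xi)^2$. Multiply by $\omega_\xi(\hat U)$, sum over $\xi$ and take expectations. Using $\omega_\xi(\hat U)\ge m^{-|\hat U|}$ on the squares, we obtain

$$
\Phi^{\mu^W}_{\hat U}(p)+\frac{\Gamma_1}{m}\sum_{\hat B}\mu^W_{\hat U\cup\hat B}\,p_{\hat B}^2
\ \ge\ m^{-|\hat U|}\,\mathbb E\Big[\mathbf 1_{\hat U\subseteq I_W(F)}\sum_{\xi\in\Xi_W}\psi_{W,F}(\xi)^2\Big]=:\Psi_W\ge0. \tag{9}
$$

If $\pi(\hat U)\not\subseteq W$, all terms in (9) are zero.

*The contribution of $y$.* Let $y^0_{\hat T}=y_{\pi(\hat T)}\nu(\hat T)$. In view of (9), it suffices to prove

$$
\Phi^{y^0}_{\hat U}(p)+\frac{3r}{m}\sum_{\hat B}\delta_{\pi(\hat U\cup\hat B)}\,\nu(\hat U\cup\hat B)\,p_{\hat B}^2+\Gamma_2\sum_W\delta_W\Psi_W\ge0. \tag{10}
$$

If $\nu(\hat U)=0$, then $\nu$ vanishes on all supersets of $\hat U$, and (10) is clear.

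Otherwise put $U=\pi(\hat U)$. A disjoint pair $\hat B,\hat B'$ contributes to $\Phi^{y^0}_{\hat U}$ only if both sets are simple and $U$, $\pi(\hat B)$, $\pi(\hat B')$ are pairwise disjoint. Collect these terms according to $\pi(\hat B)$ and $\pi(\hat B')$, and apply (4) to $y$. This gives

$$
\begin{aligned}
\Phi^{y^0}_{\hat U}(p)&=\nu(\hat U)\,\mathbb E\Big[\Phi^y_U\big((g_B(I(F)))_B\big)\,\Big|\,\hat U\subseteq I(F)\Big]\\
&\ge-\nu(\hat U)\sum_B\delta_{U\cup B}\,\mathbb E\big[g_B(I(F))^2\,\big|\,\hat U\subseteq I(F)\big].
\end{aligned}
$$

For $W=U\cup B$, the coefficient of the monomial $\prod_{u\in B}\xi_u$ in $\psi_{W,F}$ is exactly $g_B(I_W(F))$. So (7) and Lemma 8(3) yield

$$
\Gamma_2\Psi_W\ge\nu(\hat U)\,\mathbb E\big[g_B(I_W(F))^2\,\big|\,\hat U\subseteq I_W(F)\big].
$$

The last two displays and Lemma 9 give (10). ∎

**Lemma 11.** *If $m\ge\Gamma^2$, then $\operatorname{las}_r(G_L)\ge m^{L/(4r)-1}$.*

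*Proof.* On $G_0$, with its single vertex $u$, take $y_\emptyset=y_u=1$. The two forms in (4) are $p_\emptyset^2+2p_\emptyset p_u$ and $p_\emptyset^2$. Hence $\delta_\emptyset=0$, $\delta_u=1$ is a correction.

Apply Lemma 10 repeatedly. After $h$ steps, the correction has sum at most $(\Gamma/m)^h\le m^{-h/2}$. On $G_L$ we thus obtain a weighting and a correction with

$$
\sum_ay_a\ge1,\qquad y_\emptyset\le1+\Gamma\sum_{h\ge0}m^{-h/2}\le1+2\Gamma,\qquad|\delta|\le m^{-L/2}.
$$

The construction never decreases $y_\emptyset$, so $y_\emptyset\ge1$. Apply Lemma 7 with $\lambda=m^{L/(4r)}$. The denominator is at most $1+2\Gamma+8^r\le\Gamma^2\le m$. ∎

Combining this with Section 4 gives the main result.

**Theorem 12.** *There is an absolute constant $c_0$ with the following property. For all integers $r,L\ge1$ and $m\ge2^{c_0r^2}$, the graph $G$ of Section 4 has $n$ vertices, where $m^L\le n\le m^{74r^2L^2}$, and satisfies*

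$$
\tau_2(G)=\alpha(G)=4rm,\qquad \operatorname{las}_r(G)\ge m^{L/(4r)-1}.
$$

*Moreover, $S_2(t)\ge n^{-2L-2}$ for all $t\ge\alpha(G)+1$.*

*Proof.* Choose an integer $c_0$ with $2^{c_0r^2}\ge\Gamma^2$ for all $r$. Then also $m\ge4r$. Since $G_L$ is an induced subgraph of $G$, extending a feasible vector by zeros gives $\operatorname{las}_r(G)\ge\operatorname{las}_r(G_L)$. The claims now follow from (3), Theorem 6 and Lemma 11. ∎

**Corollary 13.**

1. *For all integers $r,\ell\ge1$ there are $c>0$ and arbitrarily large graphs with*
$$\tau_2(G)=\alpha(G),\qquad \operatorname{las}_r(G)\ge n^c\,\alpha(G)^\ell,\qquad S_2(\alpha(G)+1)\ge n^{-1/c}.$$
2. *For every $r$ there are constants $k,c>0$ and arbitrarily large graphs with $\tau_2(G)=\alpha(G)=k$ and $\operatorname{las}_r(G)\ge2^{c\sqrt{\log n}}$.*
3. *There are arbitrarily large graphs with $\tau_2(G)=\alpha(G)$ and $\operatorname{las}_r(G)\ge2^{r^2}\alpha(G)$ at a level $r=\Omega((\log n)^{1/6})$.*

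*Proof.* In Theorem 12 we have $\alpha(G)\le m^2$. For the first statement take $L=8r(\ell+1)$ and $c=1/(74r^2L^2)$, and let $m$ grow. For the second, fix $m=2^{c_0r^2}$ and let $L$ grow. For the third, take $m=2^{c_0r^2}$ and $L=16r$, and let $r$ grow. In this case $\log n=O(r^6)$ and $\operatorname{las}_r(G)\ge m^3$. ∎

**Remark 14.** The constraints of $Q_2(t)$ are part of the third Lasserre level once the equations $\sum_iy_{U\cup\{i\}}=ty_U$, $|U|\le2$, are added. So Theorem 12 also separates the two forms of the Lasserre hierarchy. For no fixed $r$ is $\operatorname{las}_r(G)$ bounded by a function of the bound obtained at level three with prescribed cardinality.

## 6 Summary and conclusion

The effect of prescribing the cardinality depends on the number of vertices on which the relaxation is conditioned. Without conditioning, the bound is unchanged, as Pucher and Rendl proved, and Theorem 1 gives sharp estimates for the optimal values. With one vertex, the gain is at most a factor of two. With two vertices, the relaxation can be exact on graphs where a given Lasserre level is off by a polynomial factor. On the graphs of Corollary 13(1), inverse polynomial accuracy in the optimal value of $Q_2(t)$ suffices to detect this.

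We have not determined the best constant in Theorem 3. We also do not know whether the exponent $c$ in Corollary 13(1) can be chosen independently of $r$.
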